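# Robustness of polynomial classifiers to random noise: a $d^{1/(2k)}$ law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fawzi, Fawzi and Frossard showed that a linear classifier on $\mathbb R^d$ with adversarial margin $r$ tolerates random noise of norm about $\sqrt d\,r$. We ask how much random noise a classification *task* tolerates when it is solved with margin $r$ by a polynomial of degree $k$. For fixed $k$, the worst-case answer is of order $r\,(d/\ln(1/\epsilon))^{1/(2k)}$, where $\epsilon$ is the error probability. The gain over adversarial noise is therefore the $k$-th root of the linear gain. The positive result holds for every polynomial, with no assumption on its coefficients, on the curvature of its decision boundary, or on the data. For unit-norm data and constant margin, it is achieved by a harmonic polynomial of the same degree. The matching limit applies to all measurable classifiers, and comes from tasks whose classes are Gibbs measures of a random polynomial. In statistical terms, the worst-case separation needed to test the sign of a degree-$k$ polynomial at a Gaussian mean is of order $d^{1/2-1/(2k)}$.

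## 1 Introduction

A perturbation that changes the decision of a classifier usually has to be much larger when it is random than when it is chosen by an adversary [1]. Fawzi, Fawzi and Frossard [2] proved that for linear classifiers the ratio is of order $\sqrt d$. They also argued that adversarial robustness calls for more flexible classifiers, such as polynomials, and their experiments suggested that polynomial classifiers keep the large ratio. Does an adversarial margin still protect against much larger random noise when the classifier has degree $k$? If the classifier fails under noise, can it be repaired, or has the noise destroyed the label?

We answer these questions through the *guaranteed gain* $G_k(d,\epsilon)$. This is the largest ratio $\eta/r$ such that, for every polynomial of degree at most $k$, the label of each point with margin $r$ can be recovered with probability $1-\epsilon$ under noise of norm $\eta$. We prove that, for $k\ge2$,
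$$
\frac{c_1}{k}\left(\frac{d}{\ln(1/\epsilon)}\right)^{1/(2k)}\le G_k(d,\epsilon)\le c_2\sqrt k\left(\frac{d}{\ln(1/\epsilon)}\right)^{1/(2k)},
$$
with absolute constants $c_1,c_2$. Some power of the dimension is thus gained at every degree, but it drops to $d^{1/4}$ for quadratic classifiers and to $d^{1/6}$ for cubic ones. Along the way we obtain a bound on adversarial robustness in terms of class moments, in the spirit of [2], for all degrees.

The $\sqrt d$ law has been extended to nonlinear classifiers whose boundary is nearly flat [3, 4]. In [3], the radius of curvature must be at least of order $d$ times the margin. Our boundaries may be arbitrarily curved, or singular. Randomized smoothing [5] concerns the opposite implication, from robustness to noise to an adversarial margin. The computational complexity of robust polynomial classifiers is studied in [6], whereas our limits are independent of computation.

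The closest results are in the theory of testing a Gaussian mean. At unit variance, the required separation is of order $1$ for a half-space, and at most of order $d^{1/4}$ for a point or a ball [7, 8]. Blanchard, Carpentier and Gutzeit [8] show that it can be $\sqrt d$, up to logarithms, even for convex sets of bounded curvature. This corresponds to essentially no gain. Koltchinskii and Zhilova [9] show that general smooth functionals cannot be estimated consistently once the noise has constant norm. Our results concern noise far beyond that threshold, where bounded degree still helps although smoothness does not. We know of no earlier sharp rate for general polynomial hypotheses of degree $k\ge3$.

Several of our tools are borrowed. Localizing with one noisy copy of the input, and applying an unbiased polynomial estimator to a second, goes back to Ibragimov, Nemirovskii and Khas'minskii [10]. Second moment computations for random tensors appear in [11], and the use of convexity to bound a partition function from below is due to Talagrand [12]. Tensor norms are used in [13] to bound Lipschitz constants of polynomials from below. The new ingredients are an averaging lemma, which converts a geometric margin into a margin in function value with no loss in the dimension, and the construction of the hard tasks.

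Section 2 sets up the problem and Section 3 gives a running example. Section 4 contains the averaging lemma. Section 5 constructs classifiers that are robust to noise, and Section 6 proves the matching limit. The longer proofs are in the appendix.

## 2 Problem setting

Let $d\ge3$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S$ for the unit sphere, $B(x,r)$ for a closed ball, and $\mathcal P_k$ for the nonzero polynomials of degree at most $k$ on $\mathbb R^d$, where $k\geq 1$. A classifier is a measurable function $f:\mathbb R^d\to\mathbb R$, whose sign is the predicted label. As in [2], we set
$$
\Delta_{\rm adv}(x;f)=\inf\{\|u\|: f(x)f(x+u)\le0\},
$$
$$
\Delta_{{\rm unif},\epsilon}(x;f)=\sup\{\eta\ge0:\ \mathbb P_{n\sim\eta\mathbb S}(f(x)f(x+n)\le0)\le\epsilon\},
$$
where $n\sim\eta\mathbb S$ is uniform on the sphere of radius $\eta$. The set of points with margin $r>0$ is
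$$
X_r(f)=\{x\in\mathbb R^d:\Delta_{\rm adv}(x;f)\ge r\}.
$$

*Noise of level $\eta$* means either $n\sim\eta\mathbb S$ or $n\sim\mathcal N(0,\eta^2I/d)$. Statements using this term hold for both models. We say that $f$ is *$(r,\eta,\epsilon)$-recoverable* if some classifier $g$ satisfies, under noise of level $\eta$,
$$
\mathbb P\big(f(x)\,g(x+n)\le0\big)\le\epsilon\qquad\text{for all }x\in X_r(f).
$$
The guaranteed gain is
$$
G_k(d,\epsilon)=\sup\{\eta/r:\ \text{every }f\in\mathcal P_k\text{ is }(r,\eta,\epsilon)\text{-recoverable}\}.
$$
By scaling, the condition depends only on $\eta/r$. It persists when $r$ increases, so the admissible ratios form an interval.

**Theorem 2.1.** *There are absolute constants $c_0,c_1,c_2>0$ such that, in both noise models, for all $k\ge2$ and $e^{-c_0d}\le\epsilon\le1/12$,*
$$
\frac{c_1}{k}\left(\frac{d}{\ln(1/\epsilon)}\right)^{1/(2k)}\le G_k(d,\epsilon)\le c_2\sqrt k\left(\frac{d}{\ln(1/\epsilon)}\right)^{1/(2k)}.
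$$

The two inequalities are proved in Sections 5.2 and 6. Equivalently, suppose one must decide the sign of $f(x)$ from a sample of $\mathcal N(x,\sigma^2I)$. For fixed $k$ and the worst $f\in\mathcal P_k$, the required distance from $x$ to $\{f=0\}$ is of order
$$
\sigma\,d^{\frac12-\frac1{2k}}\,\big(\ln(1/\epsilon)\big)^{\frac1{2k}}.
$$

## 3 Running example

Consider the task with two datapoints, $e_1$ in class $1$ and $-e_1$ in class $-1$. The cubic classifiers
$$
f_{\rm shell}(x)=x_1(4-\|x\|^2),\qquad f_a(x)=x_1(x_2^2+a),\quad 0<a\le1,
$$
both have zero risk and margin $1$ at each datapoint.

The first is not robust to random noise. If $\|n\|>3$, then $\|e_1+n\|>2$, so the label flips whenever $n_1\ge0$. Hence $\Delta_{{\rm unif},\epsilon}(e_1;f_{\rm shell})\le3$ for all $d$ and all $\epsilon<1/2$. Yet $f_{\rm shell}$ agrees on $\mathbb S$ with the harmonic function $3x_1$, which tolerates noise of order $\sqrt d$.

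The second has maximum of order one on the unit ball, but $f_a(e_1)=a$ is arbitrarily small. The error bound $\Delta_{\rm adv}(x;f)\le\tau|f(x)|^\gamma$, which is Assumption (A) of [2], therefore has no uniform constants over normalized cubics. However, averaging $f_a(x+te_2)$ over a symmetric random $t\in[-1,1]$ replaces $a$ by $a+\mathbb Et^2$.

The example shows three things.

- **The gain must be sought for the task.** A given cubic classifier may have none.
- **A large margin need not give a large value of $f$.** Averaging along one well-chosen segment restores it.
- **High-dimensional noise biases a nonlinear classifier.** Harmonic functions have no such bias.

## 4 From the margin to the values of a polynomial

Let $\|D^jf(x)\|$ be the maximum of $|D^jf(x)[v_1,\dots,v_j]|$ over unit vectors. By Banach's theorem [14], the maximum is attained with $v_1=\dots=v_j$. Let $\nu$ be the law of $\cos\varphi$, with $\varphi$ uniform on $[0,\pi]$.

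**Lemma 4.1.** *If a univariate polynomial $p$ of degree at most $k$ is nonnegative on $[-1,1]$, then $|p^{(j)}(0)|\le3k^{j+1}\int p\,d\nu$ for all $j\ge0$.*

*Proof.* Expand $p=\sum_{m=0}^k a_mT_m$ in Chebyshev polynomials. Then $a_0=\int p\,d\nu$, and $|a_m|=2|\int pT_m\,d\nu|\le2a_0$ for $m\ge1$. We have $|T_m(0)|\le1$, $|T_m'(0)|\le m$ and $T_m^{(j+2)}(0)=(j^2-m^2)T_m^{(j)}(0)$. Hence $|T_m^{(j)}(0)|\le k^j$, and $|p^{(j)}(0)|\le(2k+1)k^ja_0$. ∎

The next lemma is our substitute for Assumption (A).

**Lemma 4.2.** *Let $f\in\mathcal P_k$ and $0<r\le1$. There are $v\in\mathbb S$ and $\alpha>0$ such that the polynomial $F(x)=\alpha\int f(x+rtv)\,d\nu(t)$ satisfies, for all $x\in B(0,2)$:*

1. *$\|D^jF(x)\|\le2\cdot6^{-j}$ for all $j\ge0$;*
2. *$\operatorname{sign}(f(x))\,F(x)\ge\big(r/(36k)\big)^k$ if $x\in X_r(f)$.*

*Proof.* Use $\alpha$ to normalize $f$ so that $\max_j6^j\|D^jf(0)\|=1$. Taylor's formula gives $\|D^jf(z)\|\le6^{-j}e^{\|z\|/6}$. Since $\|x+rtv\|\le3$ and $e^{1/2}<2$, part 1 holds for any $v$.

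Choose $j\le k$ and $v\in\mathbb S$ with $|\partial_v^jf(0)|\ge0.9\cdot6^{-j}$. For every $x\in B(0,2)$,
$$
|\partial_v^jf(x)|\ge0.9\cdot6^{-j}-\sum_{i\ge1}\frac{6^{-j-i}\,2^i}{i!}=6^{-j}\big(1.9-e^{1/3}\big)\ge\tfrac12\,6^{-j}.
$$
If also $x\in X_r(f)$, then $p(t)=\operatorname{sign}(f(x))f(x+rtv)$ is nonnegative on $[-1,1]$, and $|p^{(j)}(0)|\ge\frac12(r/6)^j$. Lemma 4.1 gives
$$
\int p\,d\nu\ge\frac1{6k}\Big(\frac r{6k}\Big)^j\ge\Big(\frac r{36k}\Big)^k.\qquad∎
$$

A single direction $v$ serves all datapoints, and no constant depends on $d$.

As a first application, we obtain a distinguishability measure for every degree. Let the classes $\mu_{\pm1}$ be supported in the unit ball, with probabilities $p_{\pm1}$. Put
$$
M_j=p_1\mathbb E_{\mu_1}x^{\otimes j}-p_{-1}\mathbb E_{\mu_{-1}}x^{\otimes j},
$$
and let $\|\cdot\|_*$ be the nuclear norm, dual to the norm above. Let $R_r(f)$ be the probability that a datapoint is misclassified or has margin less than $r$.

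**Corollary 4.3.** *For all $f\in\mathcal P_k$ and $0<r\le1$,*
$$
r\le36k\Big(3\max_{0\le j\le k}\|M_j\|_*+3R_r(f)\Big)^{1/k}.
$$

*Proof.* Let $y$ be the label of $x$. By Lemma 4.2,
$$
\Big(\frac r{36k}\Big)^k-3R_r(f)\le\mathbb E[yF(x)]=\sum_{j\le k}\frac{\langle D^jF(0),M_j\rangle}{j!}\le2e^{1/6}\max_{j\le k}\|M_j\|_*.\qquad∎
$$

## 5 Classifiers that are robust to random noise

We use concentration on the sphere [15, Ch. 5]. If $\phi$ is $\Lambda$-Lipschitz and $U$ is uniform on $\mathbb S$, then for $s>0$,
$$
\mathbb P\big(\phi(U)\le\mathbb E\phi(U)-\Lambda s\big)\le e^{-(d-1)s^2/2}\le e^{-ds^2/3}.\tag{1}
$$

### 5.1 Unit-norm data

We begin with data normalized to unit norm, as in the SVM experiments of [2]. Every polynomial of degree at most $k$ agrees on $\mathbb S$ with a unique harmonic polynomial, which has degree at most $k$ [16, Ch. 5]. Let $h$ be this harmonic extension for the polynomial $F$ of Lemma 4.2.

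**Lemma 5.1.** *For all $z$, $\ \|\nabla h(z)\|\le17^k\max(1,\|z\|)^{k-1}$.*

*Proof.* By the maximum principle, $|h|\le2$ on $B(0,1)$. For $u\in\mathbb S$, both polynomials $t\mapsto2\pm h(tu)$ are nonnegative on $[-1,1]$, and one of them has $\nu$-mean at most $2$. Lemma 4.1 and Banach's theorem give $\|D^jh(0)\|\le6k^{j+1}$ for $j\ge1$. Hence
$$
\|\nabla h(z)\|\le\sum_{j=1}^k\frac{6k^{j+1}\|z\|^{j-1}}{(j-1)!}\le6k^2e^k\max(1,\|z\|)^{k-1}.
$$
Finally, $6k^2\le6^k$ and $6e<17$. ∎

**Theorem 5.2.** *Let $f\in\mathcal P_k$ and $0<r\le1$. At every $x\in\mathbb S\cap X_r(f)$, the harmonic classifier $h$ predicts the same label as $f$, and $\Delta_{\rm adv}(x;h)\ge(r/(1224k))^k$. Moreover, for every $\eta>0$,*
$$
\mathbb P_{n\sim\eta\mathbb S}\big(h(x)h(x+n)\le0\big)\le\exp\left(-\frac d3\Big(\frac r{612k(1+\eta)}\Big)^{2k}\right).
$$
*In particular,*
$$
\Delta_{{\rm unif},\epsilon}(x;h)\ge\frac r{612k}\left(\frac d{3\ln(1/\epsilon)}\right)^{1/(2k)}-1.
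$$

*Proof.* Since $h(x)=F(x)$, we have $\operatorname{sign}(f(x))h(x)\ge(r/(36k))^k$. The bound on $\Delta_{\rm adv}$ follows because $\|\nabla h\|\le34^k$ on $B(0,2)$. By the mean value property, $\phi(u)=\operatorname{sign}(f(x))h(x+\eta u)$ has mean $|h(x)|$ on $\mathbb S$. By Lemma 5.1 it is $(17(1+\eta))^k$-Lipschitz. Apply (1). ∎

For fixed $r$ and $k$, one classifier of the original degree therefore keeps a dimension-free adversarial margin and tolerates all noise radii up to order $d^{1/(2k)}$.

### 5.2 Arbitrary data

Without normalization, the classifier has to depend on the noise level. In the running example, take $n\sim4\,\mathbb S$. With probability at least $1/2$, the noisy point $e_1+n$ is itself a point of $X_1(f_{\rm shell})$ with label $-1$. Once the level is known, however, no assumption on the data is needed, not even boundedness.

**Theorem 5.3.** *For $0<r\le\eta$, every $f\in\mathcal P_k$ is $(r,\eta,\epsilon)$-recoverable with*
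$$
\epsilon=10\exp\left(-\frac d{48}\Big(\frac r{2600\,k\eta}\Big)^{2k}\right).
$$

The proof is in Appendix A.1. The classifier splits its input into two nearly independent noisy copies. The unknown datapoint lies close to a sphere of known radius around the first copy, so the construction of Section 5.1 can be applied to that sphere.

*Proof of the lower bound in Theorem 2.1.* Put $\ell=\ln(1/\epsilon)$ and $\lambda=(d/\ell)^{1/(2k)}/(26000k)$. If $\lambda\ge1$, Theorem 5.3 with $\eta=\lambda r$ gives an error of at most $10e^{-2\ell}\le\epsilon$. If $\lambda<1$, take $\eta=r/3$ and $g=f$. The error is then at most $\mathbb P(\|n\|\ge3\eta)\le e^{-2d}\le\epsilon$, provided $c_0\le2$. In both cases $G_k(d,\epsilon)\ge\lambda/3$. ∎

## 6 Upper limit on the robustness to random noise

We now show that larger noise can erase the label. For a balanced task with classes $\mu_{\pm1}$, the risk of $g$ under noise of level $\eta$ is
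$$
R^\eta(g)=\tfrac12\sum_{y=\pm1}\mathbb P_{x\sim\mu_y,\,n}\big(y\,g(x+n)\le0\big).
$$

**Theorem 6.1.** *Let $k\ge2$, $0<\beta\le1/10$, $d\ge32/\beta^2$ and $\eta>0$. There are a homogeneous polynomial $f$ of degree $k$ and distributions $\mu_{\pm1}$ on $\mathbb S$ such that:*

1. *$f$ has zero risk, and $\Delta_{\rm adv}(x;f)\ge\beta/(4\sqrt k)$ almost surely;*
2. *every classifier $g$ satisfies*
$$
R^\eta(g)\ge\frac{1-\sqrt{1-e^{-J}}}2-8e^{-\beta^2d/8},\qquad J=\beta^2\Big(200+8d\,(8/\eta)^{2k}\Big).
$$

The proof is in Appendix A.2. The polynomial $f$ has Gaussian coefficients, and the classes are essentially the Gibbs measures with densities proportional to $\exp(\pm\beta\sqrt d\,f)$.

For instance, take $\eta=8d^{1/(2k)}$. Then every classifier has risk at least $\frac12-8\beta-o(1)$ as $d\to\infty$, although the task is solved with a margin that does not depend on $d$. For $k=2$ the polynomial has the form $x^TAx$ studied in [2], so the $\sqrt d$ gain is already lost there.

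*Proof of the upper bound in Theorem 2.1.* Take $c_0=1/160000$, $\ell=\ln(1/\epsilon)$, $\beta=1/100$ and $\eta=8(d/\ell)^{1/(2k)}$. Since $2<\ln12\le\ell\le c_0d$, we have $d\ge32/\beta^2$. Here $J=0.02+0.0008\,\ell$, so every $g$ satisfies
$$
R^\eta(g)\ge\tfrac14e^{-J}-8e^{-d/80000}\ge2\epsilon-8\epsilon^2>\epsilon.
$$
Thus $f$ is not $(r,\eta,\epsilon)$-recoverable for $r=1/(400\sqrt k)$, and $G_k(d,\epsilon)\le3200\sqrt k\,(d/\ell)^{1/(2k)}$. ∎

## 7 Discussion and perspectives

Raising the degree can increase the adversarial margin available on a task. Our results show that it also lowers the amount of random noise that a given margin certifies, from $\sqrt d$ times the margin to $d^{1/(2k)}$ times the margin. This is a worst-case statement with unoptimized constants. It is compatible with the large ratios measured in [2], but it shows that bounded degree and a margin cannot by themselves guarantee a $\sqrt d$ ratio.

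Three questions remain open. First, our bounds differ by a factor of order $k^{3/2}$, which matters when $k$ is close to $\ln d$. Second, the classifier of Theorem 5.3 is not a polynomial, and we do not know whether degree $k$ always suffices for arbitrary data. Third, the direction in Lemma 4.2 is found by approximately maximizing a form on the sphere, and we have not determined which gain can be reached in polynomial time.

## A Proofs

### A.1 Proof of Theorem 5.3

Rescale so that $\eta=1/\sqrt2$, and hence $r\le1$. Let $n'$ be an independent copy of $n$, and put $\xi_1=n+n'$ and $\xi_2=n-n'$.

**Lemma A.1.** *On an enlarged probability space there is a vector $U$, uniform on $\mathbb S$ and independent of $\xi_1$, such that $\mathcal E=\big|\|\xi_1\|-1\big|+\|\xi_2-U\|$ satisfies*
$$
\mathbb P(\mathcal E>s)\le4e^{-ds^2/48}\qquad(0<s\le1).
$$

*Proof.* For Gaussian noise, $\xi_1$ and $\xi_2$ are independent with law $\mathcal N(0,I/d)$. Take $U=\xi_2/\|\xi_2\|$ and use the chi-square bound $\mathbb P(|\|\xi_i\|^2-1|>s/2)\le2e^{-ds^2/32}$.

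For spherical noise, let $S=2\langle n,n'\rangle$, which is distributed as one coordinate of a uniform unit vector. Then
$$
\xi_1=\sqrt{1+S}\,V_1,\qquad\xi_2=\sqrt{1-S}\,V_2,
$$
where, by rotation invariance, $(V_1,V_2)$ is a uniform orthonormal pair independent of $S$. Let $S'$ be a copy of $S$ independent of $(n,n')$, and set $U=S'V_1+\sqrt{1-S'^2}\,V_2$. Given $(S,V_1)$, this vector is uniform on $\mathbb S$. Moreover $|\sqrt{1\pm S}-1|\le|S|$ and $\|U-V_2\|\le2|S'|$, so $\mathcal E\le2|S|+2|S'|$. By (1), $\mathbb P(|S|>s/4)\le2e^{-ds^2/48}$. ∎

For each $c\in\mathbb R^d$, apply Lemma 4.2 to $f(c+\cdot)$. Call the result $F_c$ and its harmonic extension $h_c$. To make the choice measurable in $c$, enumerate the pairs $(j,v)$ with $v$ in a countable dense subset of $\mathbb S$, and use the first admissible pair in the proof of that lemma.

On input $z$, consider the randomized statistic
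$$
\Psi(z,n')=h_{z+n'}(-2n').
$$
Fix $x\in X_r(f)$ and suppose that $f(x)>0$; the other case is symmetric. For $z=x+n$, the center is $c=x+\xi_1$ and $\Psi=h_c(\xi_2-\xi_1)$. Set
$$
\delta=\Big(\frac r{36k}\Big)^k,\qquad\Lambda=17^k3^{k-1},\qquad s=\frac\delta{3\Lambda}=\Big(\frac r{1836k}\Big)^k.
$$
By Lemma 5.1, $h_c$ is $\Lambda$-Lipschitz on $B(0,3)$. On the event $\mathcal E\le s$ we have $\|\xi_1\|\le2$ and $\|\xi_2-\xi_1\|\le3$, and the following hold.

- $F_c(-\xi_1)\ge\delta$, by Lemma 4.2, since $c-\xi_1=x$.
- $|h_c(-\xi_1)-F_c(-\xi_1)|\le2\Lambda\,\big|\|\xi_1\|-1\big|$, since both functions are $\Lambda$-Lipschitz on $B(0,2)$ and agree on $\mathbb S$.
- $|\Psi-h_c(U-\xi_1)|\le\Lambda\|\xi_2-U\|$.

On this event, therefore,
$$
\Psi\ge\delta-2\Lambda s+h_c(U-\xi_1)-h_c(-\xi_1)=\Lambda s+h_c(U-\xi_1)-h_c(-\xi_1).\tag{2}
$$
Condition on any value of $\xi_1$ with $\|\xi_1\|\le2$. This fixes $h_c$ and leaves $U$ uniform. The function $u\mapsto h_c(u-\xi_1)$ is $\Lambda$-Lipschitz on $\mathbb S$, and its mean is $h_c(-\xi_1)$ by harmonicity. By (1), the right side of (2) is nonpositive with conditional probability at most $e^{-ds^2/3}$. Together with Lemma A.1, this gives $\mathbb P(\Psi\le0)\le5e^{-ds^2/48}$.

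Now define the deterministic classifier $g(z)=\mathbb E_{n'}\operatorname{sign}\Psi(z,n')$. If $g(z)\le0$, then $\mathbb P_{n'}(\Psi(z,n')\le0)\ge1/2$. By Markov's inequality,
$$
\mathbb P(g(x+n)\le0)\le10e^{-ds^2/48}.
$$
Undoing the scaling replaces $r$ by $r/(\sqrt2\,\eta)$, and $1836\sqrt2<2600$. ∎

### A.2 Proof of Theorem 6.1

We first prove a lower bound for Gaussian partition functions.

**Lemma A.2.** *Let $\pi$ be a probability measure with bounded support in $\mathbb R^N$, and let $\Gamma$ be a standard Gaussian vector. Put $w_a(\Gamma)=e^{\langle\Gamma,a\rangle-\|a\|^2/2}$ and $W=\int w_a\,d\pi(a)$. Then*
$$
-\mathbb E\ln W(\Gamma)\le\frac12\ln\iint e^{2\langle a,a'\rangle}\,d\pi(a)\,d\pi(a').
$$

*Proof.* The function $\Phi=\ln W$ is smooth, convex and Lipschitz. Let $\Gamma'$ have density $W$ with respect to the Gaussian measure. Its relative entropy with respect to that measure is $\mathbb E\Phi(\Gamma')\ge0$. By Talagrand's transportation inequality [17], there is a coupling with $\mathbb E\|\Gamma-\Gamma'\|^2\le2\,\mathbb E\Phi(\Gamma')$. By convexity,
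$$
\Phi(\Gamma)\ge\Phi(\Gamma')+\langle\nabla\Phi(\Gamma'),\Gamma-\Gamma'\rangle\ge\Phi(\Gamma')-\tfrac12\|\nabla\Phi(\Gamma')\|^2-\tfrac12\|\Gamma-\Gamma'\|^2.
$$
Hence $-\mathbb E\Phi(\Gamma)\le\frac12\mathbb E\|\nabla\Phi(\Gamma')\|^2$.

Given $\Gamma'$, draw $a,a'$ independently from $w_a(\Gamma')\,d\pi(a)/W(\Gamma')$, whose mean is $\nabla\Phi(\Gamma')$. The triple $(\Gamma',a,a')$ has density $w_aw_{a'}/W$ with respect to the product of the Gaussian measure and $\pi\otimes\pi$. By Jensen's inequality,
$$
\mathbb E\|\nabla\Phi(\Gamma')\|^2=\mathbb E\langle a,a'\rangle\le\mathbb E\big[\langle a,a'\rangle+\Phi(\Gamma')\big]\le\ln\mathbb E\big[e^{\langle a,a'\rangle}W(\Gamma')\big].
$$
For fixed $a,a'$ we have $\mathbb E[w_a(\Gamma)w_{a'}(\Gamma)]=e^{\langle a,a'\rangle}$. The last expectation therefore equals $\iint e^{2\langle a,a'\rangle}d\pi\,d\pi$. ∎

We also use a standard fact. The even moments of a coordinate $s$ of a uniform unit vector in $\mathbb R^m$ are at most those of $\mathcal N(0,1/m)$. In particular,
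$$
\mathbb Es^4\le3/m^2,\qquad\mathbb Ee^{\lambda s^2}\le(1-2\lambda/m)^{-1/2}\quad(0\le\lambda<m/2).\tag{3}
$$

We now prove the theorem. Note that $d\ge3200$. Let $\Gamma$ be a standard Gaussian tensor in $(\mathbb R^d)^{\otimes k}$, and put
$$
f(x)=\langle\Gamma,x^{\otimes k}\rangle,\qquad b=\beta\sqrt d,\qquad r=\frac\beta{4\sqrt k},
$$
$$
w_\pm(x)=e^{\pm bf(x)-b^2/2},\qquad Z_\pm=\int_{\mathbb S}w_\pm.
$$
Integrals and densities on $\mathbb S$ refer to the uniform probability measure. Let $\bar\mu_\pm$ have density $w_\pm/Z_\pm$.

**Step 1: almost all the mass has margin $r$.** Let
$$
A_\pm=\{x\in\mathbb S:\pm f>0\text{ on }B(x,r)\},\qquad L_\pm=\int_{\mathbb S\setminus A_\pm}w_\pm.
$$
Fix $x\in\mathbb S$. Weighting the law of $\Gamma$ by $w_+(x)$ shifts its mean to $bx^{\otimes k}$. Under the weighted law, $f(z)=f_0(z)+b\langle x,z\rangle^k$, where $f_0$ has the original law of $f$.

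By homogeneity, $x\in A_+$ if $f$ is positive on the cap
$$
K=\{z\in\mathbb S:\langle z,x\rangle\ge\sqrt{1-r^2}\}.
$$
On $K$ we have $\langle x,z\rangle^k\ge1-kr^2/2\ge0.99$ and $\|z-x\|\le\sqrt2\,r$. For unit vectors $z,z'$,
$$
\mathbb E\big(f_0(z)-f_0(z')\big)^2=2\big(1-\langle z,z'\rangle^k\big)\le k\|z-z'\|^2.
$$
The Sudakov–Fernique comparison with a linear Gaussian process gives
$$
\mathbb E\sup_K(-f_0)\le\sqrt{2kd}\;r\le0.36\,b.
$$
Each $f_0(z)$ has variance one. By Gaussian concentration, $\mathbb P(\sup_K(-f_0)\ge0.99\,b)\le e^{-b^2/8}$. Integrating over $x$, and using the symmetry $\Gamma\mapsto-\Gamma$, we obtain
$$
\mathbb EL_\pm\le e^{-b^2/8}.\tag{4}
$$

**Step 2: the noisy classes are close to a common law.** Let $x$ be uniform on $\mathbb S$, and put $z=x+n$, $\theta=z/\|z\|$ and $t=\langle x,\theta\rangle$. Let $Q$ be the law of $(z,t)$, which does not depend on $\Gamma$. Let $P_\pm$ be the law of $(z,t)$ when $x\sim\bar\mu_\pm$ instead. Revealing $t$ can only help a classifier.

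For uniform $x$, rotation invariance shows that the conditional law $\pi_{z,t}$ of $x$ is uniform on $\{x\in\mathbb S:\langle x,\theta\rangle=t\}$. Thus
$$
\frac{dP_\pm}{dQ}(z,t)=\frac1{Z_\pm}\int w_\pm\,d\pi_{z,t}.
$$
Two independent samples from $\pi_{z,t}$ have inner product $q=t^2+(1-t^2)s$, where $s$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Apply Lemma A.2 to the law of $\pm bx^{\otimes k}$ with $x\sim\pi_{z,t}$. Since $\mathbb E\ln Z_\pm\le\ln\mathbb EZ_\pm=0$, we get
$$
\mathbb E_\Gamma\big[{\rm KL}(Q\|P_+)+{\rm KL}(Q\|P_-)\big]\le\mathbb E_t\ln\mathbb E_s\,e^{2b^2q^k}.\tag{5}
$$

Let $u=\langle x,n/\|n\|\rangle$, a coordinate of a uniform unit vector in $\mathbb R^d$. We have $\big\|\theta-n/\|n\|\big\|\le2/\|n\|$. On the event $\|n\|\ge\eta/2$, it follows that $|t|\le|u|+4/\eta$, and hence
$$
|q|\le32/\eta^2+(2u^2+|s|).
$$
So either $|q|\le(8/\eta)^2$ or $|q|\le2(2u^2+|s|)$. In the second case we use $|q|^k\le q^2$. In both cases,
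$$
|q|^k\le(8/\eta)^{2k}+32u^4+8s^2.
$$
The event $\|n\|<\eta/2$ is empty for spherical noise. For Gaussian noise it has probability at most $4/d$, by Chebyshev's inequality. On this event we use $|q|\le1$. By (3), the right side of (5) is at most
$$
2b^2(8/\eta)^{2k}+\frac{192\,b^2}{d^2}-\frac12\ln\Big(1-\frac{32\,b^2}{d-1}\Big)+\frac{8b^2}d
\le\beta^2\big(2d(8/\eta)^{2k}+1+33+8\big)\le\frac J4.\tag{6}
$$

**Step 3: choice of the task.** Let $x,x'$ be independent and uniform on $\mathbb S$. By (3),
$$
\operatorname{Var}Z_\pm=\mathbb E\,e^{b^2\langle x,x'\rangle^k}-1\le(1-2\beta^2)^{-1/2}-1\le0.02,
$$
so $\mathbb P(Z_\pm<1/2)\le0.08$. Combine this with (4)–(6) and Markov's inequality. With probability at least $1-0.16-\frac14-\frac14>0$, we have
$$
Z_+,Z_-\ge\tfrac12,\qquad L_++L_-\le8e^{-b^2/8},\qquad{\rm KL}(Q\|P_+)+{\rm KL}(Q\|P_-)\le J.
$$
Fix such a $\Gamma$. By Jensen's inequality, the Hellinger affinity of $P_+$ and $P_-$ satisfies
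$$
\mathbb E_Q\sqrt{\frac{dP_+}{dQ}\,\frac{dP_-}{dQ}}\ge e^{-J/2}.
$$
Le Cam's inequality then bounds their total variation distance by $\sqrt{1-e^{-J}}$. Every classifier therefore has risk at least $\frac12\big(1-\sqrt{1-e^{-J}}\big)$ under noise, for the classes $\bar\mu_\pm$.

Finally, let $\mu_{\pm1}$ be $\bar\mu_\pm$ conditioned on $A_\pm$. The two discarded masses sum to
$$
L_+/Z_++L_-/Z_-\le16e^{-b^2/8}\le16e^{-4}<1.
$$
The conditioning is thus well defined, and it changes $R^\eta(g)$ by at most $8e^{-b^2/8}$. This proves part 2. Part 1 holds by the definition of $A_\pm$. ∎
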